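\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{property}{Property}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\co}{\mathsf{c}}
\newcommand{\ms}{\mathsf{ms}}
\newcommand{\risk}{\mathsf{R}}
\newcommand{\algo}{\mathcal{A}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\bz}{{\boldsymbol{z}}}
\newcommand{\bk}{{\boldsymbol{k}}}
\newcommand{\bn}{{\boldsymbol{n}}}
\newcommand{\bh}{{\boldsymbol{h}}}
\newcommand{\br}{{\boldsymbol{r}}}
\newcommand{\bS}{{\boldsymbol{S}}}
\newcommand{\bC}{{\boldsymbol{C}}}
\newcommand{\bphi}{{\boldsymbol{\phi}}}

\title{Compression, Order Statistics and Learning}
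\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A compression function is \emph{preferent}, or stable, if deleting examples that it has not selected leaves its selection unchanged. Campi and Garatti bounded the probability that a fresh example changes such a compression by one particular function of the size $k$ of the compressed set. This paper asks which functions of $k$ are valid bounds, and with what confidence, when nothing but preference is assumed. For every affine bound we find the exact worst-case probability of failure: it is the probability that uniform order statistics cross the bound. In particular, the least margin that can be added to $k/N$ is a quantile of the one-sided Kolmogorov--Smirnov statistic, for every sample size $N$. For every concave bound the same formula is correct within a factor of $2$, whereas without concavity it can be wrong by a factor of order $N^{1/5}$. In the two-sided theorem of Campi and Garatti, the deviation $O(\sqrt{\ln N/N})$ is reduced to Hoeffding's margin, and the factor $\sqrt{\ln k}$ in the size-dependent bounds is reduced to $\sqrt{\ln\ln k}$, in both cases with the best leading constant. The results under preference extend to learning with real-valued bounded losses.
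\end{abstract}

\noindent\textbf{Keywords:} Compression Schemes, Statistical Risk, Order Statistics, Scenario Approach

\section{Introduction}

A learning algorithm \emph{compresses} its data when its output can be rebuilt from a part of the training set. Since \citet{LW}, the size of this part has been used to bound the risk of the output. The bounds improve by a logarithmic factor if the compression is \emph{stable}, as shown by \citet{BHMZ} and \citet{HK}.

\citet{CG} studied stability, under the name of \emph{preference}, for a compression function taken by itself. Let $\bk$ be the number of examples retained out of $N$, and let $\bphi_N$ be the probability that a new example changes the compression. Their Theorem 4 gives a function $\eps_k$ such that $\Pr\{\bphi_N>\eps_\bk\}\le\delta$, and their Theorem 7 adds a lower bound under two further conditions. By their Proposition 8, both bounds differ from $k/N$ by at most a constant times
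\begin{equation}\label{eq:old}
\frac{\sqrt{(k+1)\big(1+\ln(k+1)+\ln(1/\delta)\big)}+\ln(1/\delta)}{N}.
\end{equation}

Three recent papers have taken this further. \citet{PT} proved that the worst-case probability of exceeding the function of \citet{CG} is exactly $\delta$, so that it cannot be lowered for all $k$ at once. \citet{GC26} showed that other functions can nevertheless have a better rate, by proving an upper bound $k/N+O(1/\sqrt N)$. \citet{Cal} considered \emph{ordered} decision rules, whose subsamples can be ranked as the optimal values of an optimization problem are. For these rules, the worst-case probability of exceeding any nondecreasing bound equals the probability that uniform order statistics cross it. He also showed that this formula fails without the ordering assumption, which preference does not provide.

The present paper establishes how much of the order-statistics formula is true under preference alone. The answer depends on the shape of the bound.

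\subsection{Mathematical setup and notation}

We use the framework of \citet{CG}. Examples belong to a set $\mathcal Z$, and $\ms(z_1,\dots,z_n)$ is the multiset of the entries of a list. Inclusion, difference and cardinality take multiplicities into account. A compression function $\co$ assigns to each finite multiset $V$ a multiset $\co(V)\subseteq V$, and $\co(V,z)$ denotes the compression of $V$ with one more copy of $z$. The examples $\bz,\bz_1,\bz_2,\dots$ are independent and identically distributed (i.i.d.), and all maps are assumed measurable. Throughout, $N\ge1$, $\bS=\ms(\bz_1,\dots,\bz_N)$, $\bC=\co(\bS)$ and $\bk=|\bC|$.

The order statistics of $N$ independent uniform variables on $[0,1]$ are $U_{(1)}\le\dots\le U_{(N)}$. The binary relative entropy is $\kl(p\|\alpha)=p\ln\frac p\alpha+(1-p)\ln\frac{1-p}{1-\alpha}$. We let $0\cdot\infty=0$, and $\binom ns=0$ for $s>n$.

\subsection{Main contributions}

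\noindent\textbf{(i)} Under preference alone, the order-statistics formula is exact for affine bounds (Theorem \ref{th:affine}) and correct within a factor of $2$ for all concave bounds (Theorem \ref{th:concave}). No constant factor works for all nondecreasing bounds (Theorem \ref{th:step}).

\medskip\noindent\textbf{(ii)} Under the assumptions of the two-sided theorem of \citet{CG}, $\bphi_N$ obeys Hoeffding's inequality on both sides (Theorem \ref{th:two}). The term $\ln(k+1)$ in \eqref{eq:old} can also be replaced by an iterated logarithm, on both sides, and by nothing of smaller order (Propositions \ref{pr:poisson} and \ref{pr:lil}).

\medskip\noindent\textbf{(iii)} The bounds in (i) carry over, with the same constants, to upper and lower bounds on the risk for any loss with values in $[0,1]$ (Theorem \ref{th:loss}).

\subsection{Relation with previous contributions}

Our starting point is a family of linear inequalities, Lemma \ref{le:holdout}. For the change of compression, they are implicit in the dual program of \citet{CG}, which \citet{GC26} state separately. Elementary derivations were given by \citet{Ber} and \citet{PT}, and the hold-out idea behind them appears in \citet{BHMZ}. The example in Lemma \ref{le:examples}(a) is that of \citet{PT}, with general thresholds.

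The closest work is \citet{Cal}. Besides the formula recalled above, and its Kolmogorov--Smirnov case for ordered rules, his Proposition 1 shows that the dual program has the same value as the formula exactly when an interpolating polynomial has nonnegative coefficients. Our proof of Theorem \ref{th:affine} computes these coefficients for affine bounds and finds that they are nonnegative. Theorem \ref{th:concave} requires no sign condition and rests on a different, covering, argument.

In (ii), the use of a minimax step to reach Hoeffding's constant is adapted from the proof by \citet{Ree} of the inequality of \citet{Mas}. Mixing over a parameter to obtain an iterated logarithm goes back to \citet{RS}. A combinatorial relative of Theorem \ref{th:step} is the result of \citet{KNPV} that weakly cross-intersecting set-pair systems can exceed Bollob\'as's bound by a factor close to $2$.

\subsection{Structure of the paper}

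Section \ref{sec:main} states the results on the change of compression and discusses their asymptotics. Section \ref{sec:learning} turns to the risk of learning algorithms, and Section \ref{sec:app} to specific schemes. All proofs are in Section \ref{sec:proofs}.

\section{Sharp generalization results for compression schemes}\label{sec:main}

We first recall the quantity to be bounded and the basic assumption.

\begin{definition}[probability of change of compression]
$\bphi_N=\Pr\{\co(\bC,\bz)\ne\bC\mid\bz_1,\dots,\bz_N\}$.
\end{definition}

\begin{property}[preference]\label{p:pref}
If $\co(V)\subseteq V'\subseteq V$, then $\co(V')=\co(V)$.
\end{property}

This is the form of preference given in Lemma 3 of \citet{CG}. The candidate bounds are described next.

\begin{definition}[curve]
A \emph{curve} is a sequence $0\le\eps_0\le\dots\le\eps_N=1$. It is \emph{concave} if $\eps_{k+1}-\eps_k$ is nonincreasing in $k$. It is \emph{affine} if $\eps_k=\min\{1,a+bk\}$ with $0<a<1$ and $a+bN\ge1$. Its \emph{crossing probability} and its \emph{worst-case probability of failure} are
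\[
B(\eps)=\Pr\{U_{(k+1)}>\eps_k\text{ for some }0\le k<N\},\qquad
W(\eps)=\sup\Pr\{\bphi_N>\eps_\bk\},
\]
where the supremum is over all sets $\mathcal Z$, all distributions and all preferent compression functions.
\end{definition}

The condition $\eps_N=1$ is unavoidable, because $\co(V)=V$ gives $\bk=N$ and $\bphi_N=1$. The number $B(\eps)$ depends on the curve only, and can be computed from the recursion \eqref{eq:rec} below.

\begin{theorem}\label{th:affine}
For every affine curve,
\begin{equation}\label{eq:affine}
W(\eps)=B(\eps)=\sum_{k\ge0:\;a+bk<1}\binom Nk a(a+bk)^{k-1}(1-a-bk)^{N-k}.
\end{equation}
\end{theorem}
\begin{proof}See Section \ref{sec:pf-affine}.\end{proof}

Take $b=1/N$. Then $B(\eps)=\Pr\{D_N>a\}$, where $D_N=\max_{k<N}(U_{(k+1)}-k/N)$ is the one-sided Kolmogorov--Smirnov statistic, and the sum in \eqref{eq:affine} is the classical formula of \citet{Smi} and \citet{BT}. Thus the least margin that can be added to $\bk/N$ at confidence $1-\delta$, shown to be $O(1/\sqrt N)$ by \citet{GC26}, is exactly the $(1-\delta)$-quantile of $D_N$. It is known that $\Pr\{D_N>\xi\}\le\ee^{-2N\xi^2}$ for all $\xi\ge0$ (\citealp{Mas}; \citealp[Corollary 2]{Ree}). Hence, under preference,
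\begin{equation}\label{eq:massart}
\Pr\Big\{\bphi_N>\frac\bk N+\xi\Big\}\le\ee^{-2N\xi^2},\qquad\xi>0.
\end{equation}

A constant margin is wasteful when $\bk/N$ is close to $0$ or $1$. The next theorem covers margins that adapt to $k$.

\begin{theorem}\label{th:concave}
For every concave curve,
\[
B(\eps)\le W(\eps)\le2B(\eps).
\]
\end{theorem}
\begin{proof}See Section \ref{sec:pf-concave}.\end{proof}

The condition $B(\eps)\le\delta/2$ says that the curve is an upper confidence band, of level $1-\delta/2$, for a continuous distribution function on the real line. By the theorem, every concave band of this kind bounds $\bphi_N$ with confidence $1-\delta$. Conversely, if any argument shows that a concave curve has confidence $1-\delta$ under preference, then Theorem \ref{th:concave} certifies it with confidence $1-2\delta$. One may therefore choose a shape and calibrate it on uniform variables. An example is $\eps_k=\max\{\alpha\in[0,1]:N\,\kl(k/N\|\alpha)\le L\}$, which is concave because $\kl$ is jointly convex. We do not know whether the factor $2$ can be reduced. Concavity, on the other hand, cannot be dropped.

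\begin{theorem}\label{th:step}
For every integer $q\ge4$ and $N=2q^5$, there is a curve with $W(\eps)\ge\frac q5B(\eps)>0$.
\end{theorem}
\begin{proof}See Section \ref{sec:pf-step}.\end{proof}

Lower bounds on $\bphi_N$ need more than preference. We use the same two conditions as \citet[Theorem 7]{CG}.

\begin{property}[non-associativity]\label{p:nonass}
For all $n\ge0$ and $m\ge1$, the following holds almost surely: if $\co(\bz_1,\dots,\bz_n,\bz_{n+i})=\co(\bz_1,\dots,\bz_n)$ for $i=1,\dots,m$, then $\co(\bz_1,\dots,\bz_{n+m})=\co(\bz_1,\dots,\bz_n)$.
\end{property}

\begin{property}[non-concentrated mass]\label{p:mass}
$\Pr\{\bz=z\}=0$ for every $z\in\mathcal Z$.
\end{property}

\begin{theorem}\label{th:two}
Under Properties \ref{p:pref}--\ref{p:mass}, for every $\xi>0$,
\begin{equation}\label{eq:lower}
\Pr\Big\{\bphi_N<\frac{\bk}{N+1}-\xi\Big\}\le\ee^{-2(N+1)\xi^2}.
\end{equation}
Consequently, for every $\delta\in(0,1)$, with probability at least $1-\delta$,
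\begin{equation}\label{eq:two}
\frac{\bk}{N+1}-\sqrt{\frac{\ln(2/\delta)}{2(N+1)}}\;\le\;\bphi_N\;\le\;\frac\bk N+\sqrt{\frac{\ln(2/\delta)}{2N}}.
\end{equation}
If $\xi=x/\sqrt N$ with $x>0$ fixed, the suprema under Properties \ref{p:pref}--\ref{p:mass} of the probabilities in \eqref{eq:massart} and \eqref{eq:lower} both tend to $\ee^{-2x^2}$ as $N\to\infty$.
\end{theorem}
\begin{proof}See Section \ref{sec:pf-two}.\end{proof}

Apart from $N+1$ in place of $N$ on the left, \eqref{eq:two} is the interval that Hoeffding's inequality gives for a fixed event observed $\bk$ times in a test sample of size $N$.

\subsection{Asymptotic behavior of the bounds}

We now consider bounds on $N\bphi_N$ that depend on $k$ and $\delta$ only, as those in \eqref{eq:old} do. Theorem \ref{th:concave} reduces their study to that of a random walk. Let $\Gamma_j$ be the sum of the first $j$ terms of an i.i.d.\ sequence of exponential variables with mean $1$.

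\begin{prop}\label{pr:poisson}
Let $f$ be concave on $\{0,1,\dots\}$ with $f(k)\ge k$, and let $Q=\Pr\{\Gamma_{k+1}>f(k)\text{ for some }k\ge0\}$. Then
\[
Q\le\sup\Pr\{N\bphi_N>f(\bk)\}\le4Q,
\]
where the supremum is over all $N$, all distributions and all preferent compression functions.
\end{prop}

The right margin is therefore the one in the law of the iterated logarithm. The next result gives it explicitly and on both sides. For $\delta\in(0,1)$ and $\eta\in(0,1]$, let
\[
L_k=(1+\eta)\ln\ln(k+3)+\ln\frac{32}{\eta\delta},\qquad\Lambda_k=L_k+3\ln(4L_k).
\]

\begin{prop}\label{pr:lil}
\emph{(a)} Under Property \ref{p:pref},
\[
\Pr\Big\{\bphi_N>\tfrac\bk N\ \text{ and }\ N\,\kl\big(\tfrac\bk N\big\|\bphi_N\big)>\Lambda_\bk\Big\}\le\delta.
\]
\emph{(b)} Under Properties \ref{p:pref}--\ref{p:mass},
\[
\Pr\Big\{\bphi_N<\tfrac\bk{N+1}\ \text{ and }\ (N+1)\,\kl\big(\tfrac\bk{N+1}\big\|\bphi_N\big)>\Lambda_\bk\Big\}\le\delta.
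\]
\emph{(c)} Let $\mu_k=A+\theta\sqrt{2k\ln\ln(k+3)}$ with $A\ge0$ and $0\le\theta<1$. The suprema under Properties \ref{p:pref}--\ref{p:mass} of $\Pr\{N\bphi_N>\bk+\mu_\bk\}$ and of $\Pr\{N\bphi_N<\bk-\mu_\bk\}$ both tend to $1$ as $N\to\infty$.
\end{prop}
\begin{proof}Both propositions are proved in Section \ref{sec:pf-props}.\end{proof}

Since $\kl(p\|\alpha)\ge(p-\alpha)^2/(2\max\{p,\alpha\})$, parts (a) and (b) give, with probability at least $1-2\delta$,
\begin{equation}\label{eq:lil}
\frac{\bk-\sqrt{2\bk\Lambda_\bk}}{N+1}\le\bphi_N\le\frac{\bk+\sqrt{2\bk\Lambda_\bk}+2\Lambda_\bk}{N}.
\end{equation}
Here $\Lambda_k\sim(1+\eta)\ln\ln k$ as $k\to\infty$, with $\eta$ as small as desired. By (c), the constant $2$ under the square root cannot be lowered. Like \eqref{eq:old}, formula \eqref{eq:lil} serves to display the rate and is numerically loose. Upper bounds for actual use should be calibrated through Theorems \ref{th:affine} and \ref{th:concave}.

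\section{Compression schemes for learning with bounded losses}\label{sec:learning}

Let $\algo$ be a learning algorithm with a reconstruction function $\rho$, which means that $\algo(V)=\rho(\co(V))$ for all $V$. Let $\ell(h,z)\in[0,1]$ be a loss, with risk $\risk(h)=\E[\ell(h,\bz)]$ and empirical risk $\hat\risk(h)=\frac1N\sum_{i=1}^N\ell(h,\bz_i)$. Write $\bh=\algo(\bS)$, and let
\[
\br=\sum_{z\in\bS\setminus\bC}\ell(\bh,z)
\]
be the total loss on the examples left out of the compression.

\begin{theorem}\label{th:loss}
Assume Property \ref{p:pref}. For every concave curve,
\[
\Pr\big\{\risk(\bh)>\eps_{\bk+\lceil\br\rceil}\big\}\le2B(\eps),\qquad
\Pr\big\{\risk(\bh)<1-\eps_{N-\lfloor\br\rfloor}\big\}\le2B(\eps).
\]
For affine curves, both inequalities hold without the factor $2$. In particular, with probability at least $1-\delta$,
\begin{equation}\label{eq:gap}
\big|\risk(\bh)-\hat\risk(\bh)\big|\le\frac{\bk+1}{N}+\sqrt{\frac{\ln(2/\delta)}{2N}}.
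\end{equation}
\end{theorem}
\begin{proof}See Section \ref{sec:pf-loss}.\end{proof}

For a $\{0,1\}$-valued loss, $\bk+\br$ is the statistic used in Theorem 17 of \citet{CG} and by \citet{GC26}. Theorem \ref{th:loss} allows real-valued losses and supplies the constants of Section \ref{sec:main}. For comparison, Corollary 14 of \citet{HK}, which concerns classification under a slightly weaker notion of stability, bounds the left-hand side of \eqref{eq:gap} by $\sqrt{8(6\bk+\ln(4\ee/\delta))/N}$.

\section{Application to known learning schemes}\label{sec:app}

\citet[Section 4]{CG} construct preferent compression functions, with reconstruction, for Support Vector Machines (SVM), Support Vector Regression (SVR) and the Guaranteed Error Machine (GEM). For the $\{0,1\}$-valued losses considered there, all training errors belong to the compression, so that $\br=0$. By Theorem \ref{th:loss}, the risk of each of the three schemes exceeds $\bk/N+\sqrt{\ln(1/\delta)/(2N)}$ with probability at most $\delta$, and exceeds a concave curve with probability at most $2B(\eps)$.

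For SVR and GEM, under the distributional assumptions stated in that section, they also verify Properties \ref{p:nonass} and \ref{p:mass} and show that the risk equals $\bphi_N$ almost surely. The risk then satisfies \eqref{eq:two} and \eqref{eq:lil}. Finally, \eqref{eq:gap} applies to SVR with a loss such as $\min\{1,|y-h(x)|\}$, whatever the distribution.

\section{Proofs}\label{sec:proofs}

\subsection{Overview of the proofs}

Theorems \ref{th:affine} and \ref{th:concave} compare two measures on the possible sizes of the compression. The first, $\nu$, records where the bound fails for the compression function at hand. The second, $\omega$, records where uniform order statistics first cross the curve. Lemma \ref{le:compare} provides functions $M_s$ whose integrals under $\nu$ are at most their integrals under $\omega$. For an affine curve, the constant $1$ is a nonnegative combination of these functions. For a concave curve, each point is the mode of a unimodal combination. It then lies in an interval to which $\nu$ gives no more mass than $\omega$, and a covering argument concludes.

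\subsection{Preliminary results}

Let $g(C,z)\in[0,1]$ be a function of a multiset $C$ and an example $z$. Put
\[
\bar g(C)=\E[g(C,\bz)],\qquad\bn=\Big\lfloor\sum_{z\in\bS\setminus\bC}g(\bC,z)\Big\rfloor.
\]
The main case is the one in which $g(C,z)$ is the indicator of $\co(C,z)=C$. Preference then gives $g(\bC,z)=1$ for all $z\in\bS\setminus\bC$, so that
\begin{equation}\label{eq:maincase}
\bn=N-\bk,\qquad\bar g(\bC)=1-\bphi_N.
\end{equation}

\begin{lemma}\label{le:holdout}
Under Property \ref{p:pref}, $\E\big[\binom{\bn}{s}\bar g(\bC)^{-s}\big]\le\binom Ns$ for $s=1,\dots,N$.
\end{lemma}
\begin{proof}
For $T\subseteq\{1,\dots,N\}$ with $|T|=s$, let $\bC_T$ be the compression of the examples with indices outside $T$, and let $X_T=\bar g(\bC_T)^{-s}\prod_{i\in T}g(\bC_T,\bz_i)$. Given the examples outside $T$, the mean of $X_T$ is $1$ if $\bar g(\bC_T)>0$ and $0$ otherwise. Thus $\E\sum_TX_T\le\binom Ns$.

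Fix a realization, and a set $D$ of indices such that the examples indexed by $D$ form $\bS\setminus\bC$. Preference gives $\bC_T=\bC$ for $T\subseteq D$. Hence $\sum_TX_T\ge\bar g(\bC)^{-s}e_s(x)$, where $e_s$ is the elementary symmetric polynomial of degree $s$ in the variables $x_i=g(\bC,\bz_i)$, $i\in D$.

It remains to show that $e_s(x)\ge\binom\bn s$. If two variables lie in $(0,1)$, move them apart, with their sum fixed, until one of them reaches $0$ or $1$. Their product decreases, so $e_s$ does not increase. Repeating this leaves at most one variable in $(0,1)$. Exactly $\bn$ variables are then equal to $1$, and $e_s\ge\binom\bn s$.
\end{proof}

Fix a curve and let $u_n=1-\eps_{N-n}$ for $0\le n\le N$. This sequence is nondecreasing and $u_0=0$, so $J=\{n:u_n>0\}$ has the form $\{n_0+1,\dots,N\}$ with $n_0\ge0$. Let $\kappa$ be the least $k\ge0$ with $U_{(k+1)}>\eps_k$, where $U_{(N+1)}=\infty$. For $n,s\in J$, define
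\[
\nu_n=\Pr\{\bn=n,\ \bar g(\bC)<u_n\},\qquad\omega_n=\Pr\{\kappa=N-n\},\qquad M_s(n)=\frac{\binom ns}{\binom Ns}\,u_n^{-s}.
\]
We regard $\nu$ and $\omega$ as measures on $J$. Their total masses are
\begin{equation}\label{eq:masses}
\nu(J)=\Pr\{\bar g(\bC)<u_\bn\},\qquad\omega(J)=B(\eps).
\end{equation}
In the main case \eqref{eq:maincase}, $\nu(J)=\Pr\{\bphi_N>\eps_\bk\}$.

\begin{lemma}\label{le:compare}
Under Property \ref{p:pref}, for every $s\in J$,
\[
\sum_{n\in J}M_s(n)\nu_n\le1=\sum_{n\in J}M_s(n)\omega_n.
\]
\end{lemma}
\begin{proof}
The inequality follows from Lemma \ref{le:holdout}, because $u_n^{-s}\le\bar g(\bC)^{-s}$ on the event that defines $\nu_n$.

Let $P_k$ be the probability that, among $k$ independent uniform points, the $j$th smallest is at most $\eps_{j-1}$ for every $j\le k$, with $P_0=1$. Define $\kappa$ as above for a sample of $m\le N$ uniform points, the $(m+1)$st order statistic being $\infty$. Since the curve is nondecreasing, $\kappa=k$ exactly when $m-k$ points exceed $\eps_k$ and the other $k$ satisfy the condition defining $P_k$. As $\kappa\le m$ always,
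\begin{equation}\label{eq:rec}
\sum_{k=0}^m\binom mkP_k(1-\eps_k)^{m-k}=1,\qquad m=0,\dots,N,
\end{equation}
with $0^0=1$. (This standard recursion is also equation (14) of \citealp{Cal}.) The case $m=N$ of the same reasoning gives $\omega_{N-k}=\binom NkP_k(1-\eps_k)^{N-k}$.

Now let $s\in J$. Every $n\in\{s,\dots,N\}$ belongs to $J$, and $\binom{N-k}s\binom Nk=\binom Ns\binom{N-s}k$. Therefore $\sum_nM_s(n)\omega_n$ is the left-hand side of \eqref{eq:rec} for $m=N-s$.
\end{proof}

\begin{lemma}\label{le:examples}
Let the examples be uniform on $[0,1]$.

\emph{(a)} For every curve, the supremum of $\Pr\{\bphi_N>\eps_\bk\}$ under Properties \ref{p:pref}--\ref{p:mass} is at least $B(\eps)$.

\emph{(b)} For all real $l_1,\dots,l_N$, there is a compression function for which Properties \ref{p:pref}--\ref{p:mass} hold, $\bk\ge1$, and $\Pr\{\bphi_N<l_\bk\}\ge\Pr\{U_{(k)}<l_k\text{ for some }k\}$.
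\end{lemma}
\begin{proof}
List a multiset $V$ as $v_1\le v_2\le\cdots$, with $v_j=\infty$ for $j>|V|$.

(a) Fix $\gamma>0$. Let $t_k=\min\{1,\eps_k+\gamma\}$ for $k\le N$ and $t_k=1$ for $k>N$. Let $k$ be the least index with $v_{k+1}>t_k$, and set $\co(V)=\ms(v_1,\dots,v_k)$. The discarded points are exactly those above $t_k$. Adding or deleting any number of points above $t_k$ leaves the compression unchanged, whereas adding a point in $[0,t_k]$ increases its size. Hence Properties \ref{p:pref} and \ref{p:nonass} hold, and $\bphi_N=t_\bk$. It follows that $\bphi_N>\eps_\bk$ whenever $v_{k+1}>\eps_k+\gamma$ for some $k<N$. Let $\gamma\downarrow0$.

(b) Let $k\in\{1,\dots,N\}$ be the least index with $v_k<l_k$, and set $\co(V)=\ms(v_1,\dots,v_k)$. If there is no such index, set $\co(V)=V$. Preference is immediate. If the index exists, then $\co(V,z)=\co(V)$ exactly when $z\ge v_k$, and any number of such points can be added together without effect. If it does not exist, every added point changes the compression. Thus Property \ref{p:nonass} holds, and $\bphi_N=v_\bk<l_\bk$ whenever the index exists.
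\end{proof}

\subsection{Proof of Theorem \ref{th:affine}}\label{sec:pf-affine}

Let $x=N-(1-a)/b$. Then $0\le x<N$, $J=\{n:x<n\le N\}$, and $u_n=b(n-x)$ on $J$. We shall find $\lambda_s\ge0$, $s\in J$, such that
\begin{equation}\label{eq:unity}
\sum_{s\in J}\lambda_sM_s(n)=1\qquad\text{for all }n\in J.
\end{equation}
If $x=0$, then $M_1$ is a positive constant and there is nothing more to do. If $x>0$, define
\[
A_s=(s-x)\sum_{0\le j<x}(-1)^j\binom sj(x-j)^{s-1},\qquad s=0,1,\dots
\]
These numbers have three properties.
\begin{itemize}
\item $A_0=-1$.
\item $A_s=0$ for $1\le s\le x$. If $s=x$, the first factor vanishes. If $s<x$, the sum is an $s$th finite difference of a polynomial of degree $s-1$.
\item $A_s\ge0$ for $s>x$. Indeed, by the Irwin--Hall formula, the sum is $(s-1)!$ times the density at $x$ of a sum of $s$ independent uniform variables on $[0,1]$.
\end{itemize}
Fix $n\in J$ and an integer $0\le j<x$. Put $m=n-j$ and $\pi=(x-j)/m\in(0,1)$, so that $x-j=m\pi$ and $n-x=m(1-\pi)$. Substituting $s=j+i$ gives
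\[
\sum_{s=j}^n\binom ns\binom sj(s-x)(x-j)^{s-1}(n-x)^{n-s}
=\binom nj(x-j)^{j-1}m^m\sum_{i=0}^m(i-m\pi)\binom mi\pi^i(1-\pi)^{m-i}.
\]
The right-hand side is zero, since the binomial distribution has mean $m\pi$. Multiplying by $(-1)^j$ and summing over $j$, we get $\sum_{s=0}^n\binom nsA_s(n-x)^{n-s}=0$. By the first two properties, this reads
\[
\sum_{s\in J}\binom nsA_s(n-x)^{-s}=1.
\]
Thus \eqref{eq:unity} holds with $\lambda_s=\binom Nsb^sA_s\ge0$.

Lemma \ref{le:compare} and \eqref{eq:unity} yield
\begin{equation}\label{eq:nu-affine}
\nu(J)\le\sum_{s\in J}\lambda_s=\omega(J).
\end{equation}
In the main case this gives $W(\eps)\le B(\eps)$, and Lemma \ref{le:examples}(a) gives the reverse inequality.

Finally, Abel's identity states that $\sum_{k=0}^m\binom mka(a+bk)^{k-1}(1-a-bk)^{m-k}=1$ for all $m\ge0$. Comparison with the triangular system \eqref{eq:rec} shows that $P_k=a(a+bk)^{k-1}$ whenever $a+bk<1$. Summing $\omega_{N-k}$ over these $k$ gives the formula in \eqref{eq:affine}. \qed

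\subsection{Proof of Theorem \ref{th:concave}}\label{sec:pf-concave}

The lower bound is Lemma \ref{le:examples}(a). For the upper bound, we prove that
\begin{equation}\label{eq:nu-concave}
\nu(J)\le2\,\omega(J).
\end{equation}
This is trivial if $J$ is empty, and follows directly from Lemma \ref{le:compare} if $|J|=1$. Assume $|J|\ge2$. Since the curve is concave, $u_n$ is convex on $\{0,\dots,N\}$. By an \emph{interval} we mean a set of consecutive elements of $J$.

Interpolate the functions $M_s$ linearly, by setting
\[
M_{s+\theta}=(1-\theta)M_s+\theta M_{s+1},\qquad s=n_0+1,\dots,N-1,\quad\theta\in[0,1].
\]
This defines $M_\sigma$ as a continuous function of the real parameter $\sigma\in[n_0+1,N]$. By Lemma \ref{le:compare},
\begin{equation}\label{eq:test}
\sum_{n\in J}M_\sigma(n)(\nu_n-\omega_n)\le0.
\end{equation}

\medskip\noindent\emph{Step 1: for all $\sigma$ and $y>0$, the set $\{n\in J:M_\sigma(n)\ge y\}$ is an interval.}

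Write $\sigma=s+\theta$ as above, and $(x)_s=x(x-1)\cdots(x-s+1)$. We have $M_\sigma(n)=0$ for $n<s$. For $n\ge s$ we have $M_\sigma(n)=H(n,u_n)$, where
\[
H(x,u)=(x)_s\,\frac{\alpha u+\beta(x-s)}{u^{s+1}},\qquad\alpha=\frac{1-\theta}{(N)_s},\quad\beta=\frac{\theta}{(N)_{s+1}}.
\]
On the region $x\ge s$, $u>0$, the function $H$ is nonincreasing in $u$, and $H(x,u)\ge y$ is equivalent to
\[
\Big[x(x-1)\cdots(x-s+1)\big(\alpha u+\beta(x-s)\big)\Big]^{1/(s+1)}\ge y^{1/(s+1)}u.
\]
The left-hand side is a geometric mean of $s+1$ nonnegative affine functions of $(x,u)$, and is therefore concave. Hence the set $\mathcal K$ of points of the region at which $H\ge y$ is convex.

Suppose that $n_1<n<n_2$ and that $M_\sigma\ge y$ at $n_1$ and $n_2$. The segment joining $(n_1,u_{n_1})$ to $(n_2,u_{n_2})$ lies in $\mathcal K$. It contains a point $(n,\bar u)$, and $u_n\le\bar u$ by convexity of the sequence. So $M_\sigma(n)=H(n,u_n)\ge H(n,\bar u)\ge y$.

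\medskip\noindent\emph{Step 2: every $n^*\in J$ maximizes $M_\sigma$ over $J$ for some $\sigma$.}

The function $M_N$ vanishes except at $N$, so it is maximized at $N$. For $s=n_0+1$, $M_s(n)^{1/s}$ is proportional to $G(n)/u_n$, where $G(x)=(x)_s^{1/s}$ is concave on $[n_0,\infty)$. Since $G(n_0)=u_{n_0}=0$, the ratio $G(n)/(n-n_0)$ is nonincreasing on $J$ and the ratio $u_n/(n-n_0)$ is nondecreasing. Hence $M_{n_0+1}$ is maximized at $n_0+1$.

Consider the set of $\sigma$ for which $M_\sigma$ has a maximizer $\le n^*$, and the set of $\sigma$ for which it has a maximizer $\ge n^*$. Both are closed, because $J$ is finite and $M_\sigma$ is continuous in $\sigma$. The first contains $n_0+1$, the second contains $N$, and their union is the connected set $[n_0+1,N]$. They therefore share a point $\sigma$. The maximum of this $M_\sigma$ is positive, as $M_\sigma(N)>0$. By Step 1 its maximizers form an interval, which must contain $n^*$.

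\medskip\noindent\emph{Step 3: every $n^*\in J$ lies in an interval $I$ with $\nu(I)\le\omega(I)$.}

Take $\sigma$ from Step 2. For $0<y\le M_\sigma(n^*)$, the set $I_y=\{n:M_\sigma(n)\ge y\}$ is an interval containing $n^*$. For larger $y$ it is empty. Inequality \eqref{eq:test} can thus be written as
\[
\int_0^{M_\sigma(n^*)}\big(\nu(I_y)-\omega(I_y)\big)\,\dd y\le0,
\]
and the integrand cannot be positive throughout.

\medskip\noindent\emph{Step 4: covering.}

The intervals found in Step 3 cover $J$. Choose a subcover $\mathcal I$ from which no interval can be removed. If three intervals share a point, one of them is contained in the union of the other two. So each point of $J$ belongs to at most two members of $\mathcal I$, and
\[
\nu(J)\le\sum_{I\in\mathcal I}\nu(I)\le\sum_{I\in\mathcal I}\omega(I)\le2\,\omega(J).
\]
This is \eqref{eq:nu-concave}. In the main case it gives $W(\eps)\le2B(\eps)$. \qed

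\subsection{Proof of Theorem \ref{th:step}}\label{sec:pf-step}

Let $d=q^5$, so that $N=2d$. Take uniform examples on $[0,1]$, and split $[0,1]$ into $q$ blocks of equal length. For a multiset $V$, let $m_j$ be the number of its points in block $j$. Call block $i$ \emph{removable} for $V$ if
\begin{itemize}
\item[(a)] $\sum_{j\ne i}m_j=d$;
\item[(b)] the numbers $m_j$, $j\ne i$, are distinct;
\item[(c)] the vector obtained from $(m_1,\dots,m_q)$ by replacing $m_i$ with $-1$ has an even number of inversions.
\end{itemize}
At most one block is removable. Indeed, if $i\ne j$ both satisfy (a) and (b), then $m_i=m_j$. The two vectors in (c) then have distinct entries and differ by a transposition, so their parities are opposite.

Let $\co$ delete all points in the removable block if there is one, and let $\co(V)=V$ otherwise. Whether block $i$ is removable does not depend on the points in block $i$. This proves preference. It also shows that $\co(V,z)=\co(V)$ if $z$ lies in a block that is removable for $V$. Conversely, if $\co(V,z)=\co(V)$, then a copy of $z$ has been deleted. The block of $z$ is then removable for the enlarged multiset, and hence for $V$. Consequently, when $\bS$ has a removable block, $\bk=d$ and $\bphi_N=1-1/q$. (The same equivalence shows that Property \ref{p:nonass} holds.)

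Let $\beta_j=\binom Nj(1-1/q)^jq^{-(N-j)}$. For a fixed $i$, condition (a) has probability $\beta_d$. Given (a), the counts $m_j$, $j\ne i$, are multinomial with equal cell probabilities. The sum $T$ of any two of them is binomial with parameters $d$ and $2/(q-1)$. Given $T$, the two are equal with probability at most $(T+1)^{-1/2}$. Moreover,
\[
\E(T+1)^{-1/2}\le\big(\E(T+1)^{-1}\big)^{1/2}\le\Big(\frac{q-1}{2(d+1)}\Big)^{1/2}\le\frac1{\sqrt2\,q^2}.
\]
There are fewer than $q^2/2$ pairs, so (b) has conditional probability at least $1-\frac1{2\sqrt2}>0.64$. Given (a) and (b), exchanging two of the counts preserves their joint law and reverses the parity, so (c) has conditional probability $1/2$. The events for different $i$ are disjoint. Therefore
\[
\Pr\{\bk=d,\ \bphi_N=1-1/q\}\ge0.32\,q\,\beta_d.
\]

Now let $\eps_k=\alpha$ for $k\le d$ and $\eps_k=1$ for $k>d$, with $0<\alpha<1-1/q$. Then $W(\eps)\ge0.32\,q\,\beta_d$. On the other hand, $B(\eps)=\Pr\{U_{(d+1)}>\alpha\}$ tends to $\sum_{j\le d}\beta_j$ as $\alpha\uparrow1-1/q$. For $1\le j\le d$,
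\[
\frac{\beta_{j-1}}{\beta_j}=\frac{j}{(N-j+1)(q-1)}\le\frac13,
\]
so that this sum is at most $1.5\,\beta_d$. Since $0.32/1.5>1/5$, any $\alpha$ close enough to $1-1/q$ gives the required curve. \qed

\subsection{Proof of Theorem \ref{th:two}}\label{sec:pf-two}

For $p,\alpha\in[0,1)$ and $t\ge p$, define
\[
F(t;p,\alpha)=\int_1^t\ln\frac{1-\alpha}{1-p/y}\,\dd y
=(t-1)\ln(1-\alpha)+t\ln t-(t-p)\ln(t-p)+(1-p)\ln(1-p).
\]
The integrand is nonincreasing in $y$, so $F$ is concave in $t$. Direct substitution gives
\begin{equation}\label{eq:F}
F(1;p,\alpha)=0,\qquad F(p/\alpha;p,\alpha)=\kl(p\|\alpha)\quad(\alpha>0),\qquad\lim_{t\to\infty}F(t;p,0)=\infty\quad(p>0).
\end{equation}
For $\tau>0$, let
\[
Y^+_\tau=\exp\Big\{NF\Big(1-\tau;\frac\bk N,\bphi_N\Big)\Big\},\qquad
Y^-_\tau=\exp\Big\{(N+1)F\Big(1+\tau;\frac\bk{N+1},\bphi_N\Big)\Big\},
\]
where both variables are set to $0$ if $\bphi_N=1$, and $Y_\tau^+$ is set to $0$ if $\tau>1-\bk/N$.

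\begin{lemma}\label{le:exp}
Under Property \ref{p:pref}, $\E Y_\tau^+\le1$. Under Properties \ref{p:pref}--\ref{p:mass}, $\E Y_\tau^-\le1$.
\end{lemma}
\begin{proof}
For the first claim we may assume $\tau\le1$. By Lemma \ref{le:holdout}, the variables $Z_s=\binom{N-\bk}s\binom Ns^{-1}(1-\bphi_N)^{-s}$, $s=1,\dots,N$, and $Z_0=1$ have mean at most $1$. By H\"older's inequality, so does $Z_{s+\theta}=Z_s^{1-\theta}Z_{s+1}^\theta$ for $0<\theta<1$. If $\bphi_N<1$, then $Z_s=\prod_{j=N-s+1}^N\frac{1-\bk/j}{1-\bphi_N}$ for integers $s\le N-\bk$. If moreover $N\tau\le N-\bk$, it follows that
\[
\ln Z_{N\tau}=\int_{N(1-\tau)}^N\ln\frac{1-\bk/\lceil y\rceil}{1-\bphi_N}\,\dd y
\ge\int_{N(1-\tau)}^N\ln\frac{1-\bk/y}{1-\bphi_N}\,\dd y=\ln Y_\tau^+.
\]

For the second claim we first show, following \citet{CG}, that
\begin{equation}\label{eq:forward}
\E\Big[\tbinom{N+s}{\bk}\tbinom{N}{\bk}^{-1}(1-\bphi_N)^s\Big]\le1,\qquad s=1,2,\dots
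\end{equation}
By Property \ref{p:mass}, the examples are almost surely distinct. Let $\bS_k=\ms(\bz_1,\dots,\bz_k)$. By exchangeability, the contribution of $\{\bk=k\}$ to the expectation is $\binom{N+s}k$ times the probability of the event
\[
\big\{\bC=\bS_k,\ \text{and }\co(\bS_k,\bz_i)=\bS_k\text{ for }i=N+1,\dots,N+s\big\}.
\]
On this event, preference also gives $\co(\bS_k)=\bS_k$ and $\co(\bS_k,\bz_i)=\bS_k$ for $k<i\le N$. Property \ref{p:nonass} then gives $\co(\bS_{N+s})=\bS_k$ almost surely. The contribution is therefore at most $\binom{N+s}k\Pr\{\co(\bS_{N+s})=\bS_k\}=\Pr\{|\co(\bS_{N+s})|=k\}$. Summing over $k$ proves \eqref{eq:forward}.

The variable in \eqref{eq:forward} equals $Z'_s=\prod_{j=N+1}^{N+s}\frac{1-\bphi_N}{1-\bk/j}$. Set $Z_0'=1$ and interpolate as before. When $\bphi_N<1$,
\[
\ln Z'_{(N+1)\tau}=\int_{N+1}^{(N+1)(1+\tau)}\ln\frac{1-\bphi_N}{1-\bk/\lfloor y\rfloor}\,\dd y\ge\ln Y_\tau^-.\qedhere
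\]
\end{proof}

We now prove \eqref{eq:lower}. We may assume $\xi<N/(N+1)$, since otherwise the event is empty. For $t>1$ and $p\in[\xi,N/(N+1)]$, let $\Phi(t,p)=F(t;p,p-\xi)$. This function is continuous, and concave in $t$. It is also quasi-convex in $p$. Indeed, $\Phi(t,p)\le v$ is equivalent to
\[
1-p+\xi\le\ee^{v/(t-1)}\exp\Big\{\frac1{t-1}\int_1^t\ln(1-p/y)\,\dd y\Big\},
\]
and the last factor is concave in $p$, being a geometric mean of positive affine functions.

The minimax theorem of \citet{Sio} allows $\sup$ and $\min$ to be exchanged for a continuous function that is quasi-concave in the maximizing variable, over a convex set, and quasi-convex in the minimizing variable, over a compact convex set. With \eqref{eq:F} and Pinsker's inequality, it gives
\[
\sup_{t>1}\min_p\Phi(t,p)=\min_p\sup_{t>1}\Phi(t,p)\ge\inf_p\kl(p\|p-\xi)\ge2\xi^2.
\]
For $t>1$, $F$ is decreasing in $\alpha$. On the event in \eqref{eq:lower} we thus have $Y^-_{t-1}\ge\exp\{(N+1)\min_p\Phi(t,p)\}$. Markov's inequality, Lemma \ref{le:exp} and optimization over $t$ prove \eqref{eq:lower}. Together with \eqref{eq:massart}, this gives \eqref{eq:two}.

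For the last assertion, recall that $\Pr\{\sqrt ND_N>x\}\to\ee^{-2x^2}$ for $x>0$ \citep{Smi}. Lemma \ref{le:examples}(a) then settles the case of \eqref{eq:massart}. For \eqref{eq:lower}, apply Lemma \ref{le:examples}(b) with $l_k=k/(N+1)-\xi$. By reflection, $\max_k(k/N-U_{(k)})$ has the law of $D_N$. The resulting probability is therefore at least $\Pr\{D_N>\xi+1/N\}$, which has the same limit. \qed

\subsection{Proof of Propositions \ref{pr:poisson} and \ref{pr:lil}}\label{sec:pf-props}

\noindent\emph{Proposition \ref{pr:poisson}.}
A nonnegative concave function on $\{0,1,\dots\}$ is nondecreasing. So $\eps_k=\min\{1,f(k)/N\}$ is a concave curve, and $\{\bphi_N>\eps_\bk\}=\{N\bphi_N>f(\bk)\}$. Realize the order statistics as $U_{(j)}=\Gamma_j/\Gamma_{N+1}$, in which case they are independent of $\Gamma_{N+1}$. If $U_{(k+1)}>\eps_k$ and $\Gamma_{N+1}>N$, then $\Gamma_{k+1}>f(k)$. Now $\Pr\{\Gamma_{N+1}>N\}$ is the probability that a Poisson variable of mean $N$ is at most its median $N$, and is thus at least $1/2$. Hence $B(\eps)\le2Q$, and Theorem \ref{th:concave} gives $W(\eps)\le4Q$.

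Conversely, $NU_{(j)}\to\Gamma_j$ almost surely for every fixed $j$. Fatou's lemma gives $\liminf_NB(\eps)\ge Q$, and Lemma \ref{le:examples}(a) concludes the proof.

\medskip\noindent\emph{Proposition \ref{pr:lil}(c).}
The argument just given for the lower bound uses only that $f$ is nondecreasing and $f(k)\ge k$, so it applies to $f(k)=k+\mu_k$. In the same way, Lemma \ref{le:examples}(b) with $l_k=(k-\mu_k)/N$ shows that the lower limit of the second supremum is at least $\Pr\{\Gamma_k<k-\mu_k\text{ for some }k\}$. By the theorem of \citet{HW}, $(\Gamma_k-k)/\sqrt{2k\ln\ln k}$ almost surely has upper limit $1$ and lower limit $-1$. Both probabilities therefore equal $1$.

\medskip\noindent\emph{Proposition \ref{pr:lil}(a) and (b).}
Let $(m,Y_\tau)$ be $(N,Y_\tau^+)$ in case (a) and $(N+1,Y_\tau^-)$ in case (b). The function
\[
w(\tau)=\frac{\eta}{4\tau\,\big(1+\frac12|\ln\tau|\big)^{1+\eta}},\qquad\tau>0,
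\]
is a probability density, and it is nonincreasing because $\eta\le1$. By Lemma \ref{le:exp}, $Y=\int_0^\infty Y_\tau w(\tau)\,\dd\tau$ has mean at most $1$. By Markov's inequality, it suffices to show that $Y\ge1/\delta$ almost surely on the event in the statement.

On this event, write $k=\bk$, $p=k/m$, $\alpha=\bphi_N$ and $K=m\,\kl(p\|\alpha)$, so that $K>\Lambda_k>3$. Almost surely, $0<\alpha<1$. In case (a) this follows from $k<N$ and Lemma \ref{le:holdout} with $s=1$. In case (b) we have $k\ge1$, and $\alpha=0$ would give $Y_\tau\to\infty$ as $\tau\to\infty$, which has probability zero by Lemma \ref{le:exp} and Fatou's lemma.

Let $\tau_*=|p/\alpha-1|$. In case (a), $\tau_*\le1-p$. By \eqref{eq:F} and the concavity of $F$, we have $Y_{v\tau_*}\ge\ee^{vK}$ for $0<v\le1$. Hence
\begin{equation}\label{eq:mix}
Y\ge\tau_*w(\tau_*)\int_0^1\ee^{vK}\,\dd v\ge\tau_*w(\tau_*)\frac{\ee^K}{2K}.
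\end{equation}

We next bound $|\ln\tau_*|$. Put $x=m|p-\alpha|$. Relative entropy is at most the chi-square divergence, so
\[
K\le\frac{x^2}{m\alpha}+\frac{x^2}{m(1-\alpha)}.
\]
If $x<1/2$, both denominators are at least $x$, because $k\le m-1$ in case (a) and $k\ge1$ in case (b). This would give $K<1$. Thus $x\ge1/2$, and
\[
\tau_*=\frac{x}{m\alpha}\ge\frac{x}{k+x}\ge\frac1{2k+1}.
\]
If $\tau_*>1$, we are in case (b). Since $(1-p)\ln(1-p)\ge-p$, we have $K\ge k(\ln(p/\alpha)-1)$, and so $\ln\tau_*\le K+1$. In either case,
\[
1+\tfrac12|\ln\tau_*|\le1+\tfrac12\max\{\ln(2k+1),K+1\}\le2K\ln(k+3).
\]
Substituting in \eqref{eq:mix} and using $(2K)^{1+\eta}\le4K^2$, we obtain
\[
Y\ge\frac{\eta\,\ee^K}{32K^3\big(\ln(k+3)\big)^{1+\eta}}=\frac1\delta\exp\{K-3\ln K-L_k\}.
\]
Finally, $L_k>3$ implies $\ln(4L_k)\le L_k$, and hence $\Lambda_k\le4L_k$. As $y-3\ln y$ is increasing for $y\ge3$,
\[
K-3\ln K\ge\Lambda_k-3\ln\Lambda_k\ge\Lambda_k-3\ln(4L_k)=L_k.
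\]
Therefore $Y\ge1/\delta$. \qed

\subsection{Proof of Theorem \ref{th:loss}}\label{sec:pf-loss}

Inequalities \eqref{eq:nu-affine} and \eqref{eq:nu-concave} were proved for an arbitrary function $g$ with values in $[0,1]$. For $g(C,z)=1-\ell(\rho(C),z)$ we have $\bn=N-\bk-\lceil\br\rceil$ and $\bar g(\bC)=1-\risk(\bh)$. For $g(C,z)=\ell(\rho(C),z)$ we have $\bn=\lfloor\br\rfloor$ and $\bar g(\bC)=\risk(\bh)$. By \eqref{eq:masses}, these two choices give the two inequalities of the theorem.

Let $\xi=\sqrt{\ln(2/\delta)/(2N)}$. If $\xi\ge1$, then \eqref{eq:gap} is trivial. Otherwise, the affine curve with $a=\xi$ and $b=1/N$ has $B(\eps)\le\delta/2$. So, with probability at least $1-\delta$,
\[
\frac{\lfloor\br\rfloor}N-\xi\le\risk(\bh)\le\frac{\bk+\lceil\br\rceil}N+\xi.
\]
Since $\br\le N\hat\risk(\bh)\le\br+\bk$, inequality \eqref{eq:gap} follows. \qed

\begin{thebibliography}{99}

\bibitem[Berger(2025)]{Ber}
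G.~O. Berger. Improved compression-based PAC bounds for general scenario decision making. arXiv:2501.08884, 2025.

\bibitem[Birnbaum and Tingey(1951)]{BT}
Z.~W. Birnbaum and F.~H. Tingey. One-sided confidence contours for probability distribution functions. \emph{Annals of Mathematical Statistics}, 22:592--596, 1951.

\bibitem[Bousquet et~al.(2020)]{BHMZ}
O.~Bousquet, S.~Hanneke, S.~Moran, and N.~Zhivotovskiy. Proper learning, Helly number, and an optimal SVM bound. In \emph{Conference on Learning Theory}, 2020.

\bibitem[Calafiore(2026)]{Cal}
G.~C. Calafiore. Foundations and limits of risk guarantees for scenario decisions. arXiv:2612.34351, 2026.

\bibitem[Campi and Garatti(2023)]{CG}
M.~C. Campi and S.~Garatti. Compression, generalization and learning. \emph{Journal of Machine Learning Research}, 24(339):1--74, 2023.

\bibitem[Garatti and Campi(2026)]{GC26}
S.~Garatti and M.~C. Campi. Learning by compression: risk estimates attain the law-of-large-numbers rate. arXiv:2610.13442, 2026.

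\bibitem[Hanneke and Kontorovich(2021)]{HK}
S.~Hanneke and A.~Kontorovich. Stable sample compression schemes: new applications and an optimal SVM margin bound. In \emph{Algorithmic Learning Theory}, 2021.

\bibitem[Hartman and Wintner(1941)]{HW}
P.~Hartman and A.~Wintner. On the law of the iterated logarithm. \emph{American Journal of Mathematics}, 63:169--176, 1941.

\bibitem[Kir\'aly et~al.(2012)]{KNPV}
Z.~Kir\'aly, Z.~L. Nagy, D.~P\'alv\"olgyi, and M.~Visontai. On families of weakly cross-intersecting set-pairs. \emph{Fundamenta Informaticae}, 117:189--198, 2012.

\bibitem[Littlestone and Warmuth(1986)]{LW}
N.~Littlestone and M.~Warmuth. Relating data compression and learnability. Unpublished manuscript, 1986.

\bibitem[Massart(1990)]{Mas}
P.~Massart. The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Annals of Probability}, 18:1269--1283, 1990.

\bibitem[Paccagnan and Tirlea(2026)]{PT}
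D.~Paccagnan and M.~Tirlea. Preferent compression bounds are tight. arXiv:2609.36030, 2026.

\bibitem[Reeve(2024)]{Ree}
H.~W.~J. Reeve. A short proof of the Dvoretzky--Kiefer--Wolfowitz--Massart inequality. arXiv:2403.16651, 2024.

\bibitem[Robbins and Siegmund(1970)]{RS}
H.~Robbins and D.~Siegmund. Boundary crossing probabilities for the Wiener process and sample sums. \emph{Annals of Mathematical Statistics}, 41:1410--1429, 1970.

\bibitem[Sion(1958)]{Sio}
M.~Sion. On general minimax theorems. \emph{Pacific Journal of Mathematics}, 8:171--176, 1958.

\bibitem[Smirnov(1944)]{Smi}
N.~V. Smirnov. Approximate laws of distribution of random variables from empirical data. \emph{Uspekhi Matematicheskikh Nauk}, 10:179--206, 1944.

\end{thebibliography}

\end{document}
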